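# Online LLM Selection under Packing and Covering Constraints: The Exact Price of Demand Prediction Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service that chooses among large language models (LLMs) must learn their quality while respecting hard budgets and soft service targets, often with only a forecast of total demand. Huang, Liu and Xu model this as a bandit with packing and covering constraints. They state regret and violation bounds of order $T^{3/4}+\mathcal E$, where $\mathcal E$ is the cumulative demand-weighted relative forecast error. We give an algorithm that takes an error tolerance $\Gamma$ and needs no Slater condition. With $K$ models, budgets of order $T$ and $\mathcal E\le\Gamma$, its regret is $\tilde O(\sqrt{KT})+O(\mathcal E)$ and its violation is $\tilde O(\sqrt{KT})+O\big(\Gamma\log(T/\Gamma)/\log\log(T/\Gamma)\big)$. We prove that the last term is optimal, including its leading constant. The tolerance cannot be dropped: every algorithm with sublinear violation under exact forecasts has linear regret on some instance with $\mathcal E=o(T)$. Hence the two earlier bounds cannot both hold as stated. We remove the $T^{3/4}$ term from the regret on the whole range of errors where they can hold, up to a constant factor.

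## 1 Introduction

Edge–cloud inference systems often serve each time slot with one model from a pool of LLMs. The accuracy, cost and latency of a model are learned only by using it. The operator faces hard packing constraints, such as a spending limit, and soft covering constraints, such as a required number of timely responses. The right mixture of models depends on the total demand $Q=\sum_t q_t$, for which only forecasts $\hat Q_t$ are available.

A first challenge is to learn quickly under both kinds of constraints. Huang, Liu and Xu [1] introduced this problem and proposed the primal–dual algorithm COPAC-UCB. With $\varepsilon_t=|\hat Q_t-Q|$, common constraint level $B$ and peak demand $\bar q$, their Theorems 1 and 2 state that, with high probability,

$$\mathrm{Regret}=O\Big(\log\tfrac1\delta\Big(\mathrm{OPT_{LP}}\sqrt{\tfrac{\bar qK}{B}}+\sqrt{\bar qK\,\mathrm{OPT_{LP}}}\Big)+\big(\tfrac1Q+\tfrac1B\big)\sum_t q_t\varepsilon_t+MT^{3/4}\Big),\tag{1}$$

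$$\mathrm{Violation}=O\Big(T^{-1/4}Q+MT^{3/4}+\tfrac1B\sum_t q_t\varepsilon_t+\tfrac QB\sqrt T\Big).\tag{2}$$

Here $M\ge\bar q$ is bounded when $\bar q=O(1)$ and $B=\Theta(T)$. The $T^{3/4}$ terms remain even if every forecast is exact.

A second challenge is that covering constraints amplify forecast errors. Under packing constraints alone, a small relative change in $Q$ changes the optimal reward by a small relative amount. Under a covering constraint, it can decide whether the best model is usable at all. The learner must therefore accept some violation as insurance against its forecasts, and the question is how much.

In this paper we answer this question with a new algorithm, PEP-UCB (Phased Escalating Penalty UCB). It solves an optimistic linear program in which covering shortfall can be bought at a price. When the shortfall bought exceeds what forecast and estimation errors could explain, the price rises sharply. That event also certifies that relaxing the covering constraints is valuable. A small free relaxation then earns enough reward to pay for the higher price. Our contributions are as follows.

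- **Regret.** If $\mathcal E\le\Gamma$, PEP-UCB satisfies (1) without the term $MT^{3/4}$ (Theorem 1). The result also allows covering levels proportional to the unknown $Q$.
- **Violation.** For $\eta=\Gamma/Q\to0$, forecast errors within the tolerance cost at most a fraction $(1+o(1))\,\eta\ln(1/\eta)/\ln\ln(1/\eta)$ of each covering level. The bound adapts to an unknown Slater margin (Theorem 2).
- **Optimality.** A lower bound matches this cost, with the same leading constant and the same dependence on the margin and the permitted regret (Theorem 3).
- **Necessity of the tolerance.** Without a tolerance, forecast errors cost regret of order $\min\{T,\mathcal E/\gamma\}$ at Slater margin $\gamma$ (Theorems 1 and 4). In particular, no algorithm satisfies both (1) and (2) on all instances.

## 2 Related Work

**Inference Selection.** Cost-aware use of several LLMs goes back at least to FrugalGPT [2]. Our formulation is that of [1], which combines bandit feedback, mixed constraints and demand forecasts. We keep the formulation and change the algorithm.

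**Bandits with Arm Selection Constraints.** Badanidiyuru, Kleinberg and Slivkins [3] found the minimax rate for bandits with knapsacks, up to logarithms. Agrawal and Devanur [4] obtained square-root regret and violation under general convex constraints by solving an optimistic program in each round, and our linear program builds on theirs. Contextual extensions include Lagrangian methods, with rate $T^{3/4}$ in the absence of a Slater margin [5], and primal methods with square-root rates [6]. Aggarwal [7] shows that noisy constraint values force an extra $\sqrt{\log T}$ factor in the violation in online convex optimization. In these works the total demand is known.

**Learning-Augmented and Robust Algorithm Design.** Lyu and Cheung [8] introduced total-demand forecasts for bandits with knapsacks. With packing constraints only, they obtain square-root regret plus a term linear in the forecast error, without knowing that error. We show that this guarantee does not extend to covering constraints. Balseiro, Kroer and Kumar [9] study competitive ratios under an uncertain horizon.

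A wrong forecast resembles a corrupted constraint. For total corruption $C$, Stradi et al. [10] obtain $\tilde O(\sqrt T+C)$ bounds by widening confidence intervals when $C$ is known, and under Slater's condition when it is not; see also [11]. Those bounds leave logarithmic factors open, whereas we determine the factor for forecast errors exactly. Theorem 4 uses a two-instance argument in the spirit of [12] and of lower bounds for unknown corruption [13]. Penalizing the positive part of a violation is classical [14]. The new ingredients here are the phase test, the slope certificate it provides, and the multiscale lower bound.

## 3 System Model

There are $T$ slots. In slot $t$ the system chooses a model $a_t$, and then $q_t$ tasks arrive and are served by it.

**Model Performance and Cost.** After the slot, the system observes $q_t$ and the per-task reward, cost and latency of the chosen model.

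**Constraints.** Service ends when spending exceeds a budget. A service-level agreement (SLA) asks that a given number of tasks, or a given fraction of all tasks, meet a deadline.

**Objective.** The system seeks high total reward and a small SLA shortfall. The next section states the general problem.

## 4 Bandit Formulation with Time-Varying Demand and General Constraints

The arm set $\mathcal A$ has size $K\ge2$. It includes a null arm $a_0$ whose outcomes are all zero. Arm $a$ has per-task outcomes $(r_t(a),z_t^{(1)}(a),\dots,z_t^{(d)}(a))\in[0,1]^{d+1}$. These are i.i.d. over rounds, with unknown means $r(a)$ and $z^{(i)}(a)$. Functions of arms extend linearly to distributions $u\in\Delta_{\mathcal A}$. The demands $q_t\in[0,\bar q]$ are fixed in advance and unknown, with $Q>0$. After choosing $a_t$, the learner observes $q_t$ and the outcomes of $a_t$.

**Constraint Structure.** The set $[d]$ is split into $\mathcal I_{\rm pack}$ and a nonempty $\mathcal I_{\rm cov}$. Constraint $i$ has level
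$$G_i=B_i+\alpha_iQ>0,$$
where $B_i,\alpha_i\ge0$ are known and $\alpha_i=0$ for $i\in\mathcal I_{\rm pack}$. The theorems of [1] concern $\alpha_i=0$ and $B_i=B$. A fractional SLA has $B_i=0$. We write $g_i=G_i/Q$ and $B=\min_iG_i$.

Let $\tau$ be the first round with $\sum_{t\le\tau}q_tz_t^{(i)}(a_t)>B_i$ for some $i\in\mathcal I_{\rm pack}$, or $T+1$ if there is none. Play stops at $\tau$. **Sums over rounds with no stated range run over $t<\tau$.**

**Benchmark.** Relaxing the covering levels by a fraction $s$ gives the value
$$v(s)=\max\big\{r(u):\ z^{(i)}(u)\le g_i\ (i\in\mathcal I_{\rm pack}),\ \ z^{(i)}(u)\ge(1-s)g_i\ (i\in\mathcal I_{\rm cov})\big\}.\tag{3}$$
We assume feasibility at $s=0$, which implies $B\le Q$. As in Theorem 1 of [1],
$$\mathrm{OPT_{LP}}=Qv(0),\qquad \mathrm{Regret}(T)=\mathrm{OPT_{LP}}-\sum q_tr_t(a_t).$$
The *Slater margin* is the largest $\gamma\ge0$ for which (3) is feasible at $s=-\gamma$. It is unknown and may be zero. We write $v'$ for the right derivative of $v$.

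**Lemma 1.** The function $v:[-\gamma,\infty)\to[0,1]$ is concave and nondecreasing, and $v'(s)\le1/(\gamma+s)$ for $s>0$. If $\gamma>0$ and $0\le s\le\gamma$, then $v(-s)\ge v(0)-s/\gamma$.

*Proof.* The feasible sets grow with $s$, and mixing optimal solutions gives concavity. Concavity then gives $(\gamma+s)v'(s)\le v(s)-v(-\gamma)\le1$ and $v(-s)\ge(1-s/\gamma)v(0)$. ∎

**Constraint Violation Metric.** For $i\in\mathcal I_{\rm cov}$, let $V_i(T)=\big[G_i-\sum q_tz_t^{(i)}(a_t)\big]_+$. Coverage lost through early stopping counts as violation.

## 5 Algorithm Design

In round $t$, PEP-UCB computes a distribution $u_t$ from confidence bounds and the current forecast, and draws $a_t\sim u_t$.

### 5.1 Confidence Bound Estimation

Fix $\delta\in(0,1)$, and let $N_t(a)$ count the pulls of $a$ before round $t$. Set
$$\ell=\ln\frac{4KT(d+1)}\delta,\qquad h_t(a)=\frac{\ell}{\max\{1,N_t(a)\}},\qquad w_t=4h_t(u_t).$$
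Note that $\ell\ge2+\ln T$. For each coordinate $\mu\in\{r,z^{(1)},\dots,z^{(d)}\}$, let $\hat\mu_t(a)$ be the empirical mean, or zero if $N_t(a)=0$. The confidence bounds are
$$\overline\mu_t(a)=\min\Big\{1,\big(\sqrt{\hat\mu_t(a)}+\sqrt{h_t(a)}\big)^2\Big\},\qquad \underline\mu_t(a)=\big[\sqrt{\hat\mu_t(a)}-\sqrt{h_t(a)}\big]_+^2.$$
The analysis also uses the following quantities, with $\nu_0=1$ if $\mathrm{OPT_{LP}}=0$:
$$H=16\bar qK\ell^2,\qquad \nu=\min\{1,\sqrt{H/B}\},\qquad \nu_0=\min\{1,\sqrt{H/\mathrm{OPT_{LP}}}\}.$$

**Lemma 2.** With probability at least $1-\delta$, all of the following hold.

(a) For every coordinate and round, $\underline\mu_t\le\mu\le\overline\mu_t$ on $\mathcal A$, and
$$\sqrt{\overline\mu_t(u_t)}-\sqrt{w_t}\le\sqrt{\mu(u_t)}\le\sqrt{\underline\mu_t(u_t)}+\sqrt{w_t}.\tag{4}$$

(b) $\sum q_tw_t\le H$.

(c) The realized totals satisfy
$$\begin{aligned}
\sum q_tr_t(a_t)&\ge(1-\nu_0)\sum q_tr(u_t)-H/\nu_0,\\
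\sum q_tz_t^{(i)}(a_t)&\ge(1-\nu)\sum q_tz^{(i)}(u_t)-H/\nu&&(i\in\mathcal I_{\rm cov}),\\
\sum q_tz_t^{(i)}(a_t)&\le(1+\nu)\sum q_tz^{(i)}(u_t)+H/\nu&&(i\in\mathcal I_{\rm pack}).
\end{aligned}$$

*Proof.* Consider the average of $N$ i.i.d. variables in $[0,1]$ with mean $\mu$. By Hoeffding's inequality [15], its tail beyond a point $y$, on either side of $\mu$, has probability at most $e^{-N\,\mathrm{kl}(y,\mu)}$. Here $\mathrm{kl}$ is the binary relative entropy. It dominates the squared Hellinger distance, so $\mathrm{kl}(y,\mu)\ge(\sqrt y-\sqrt\mu)^2$. The resulting square-root form is due to Okamoto [16].

A union bound gives $|\sqrt{\hat\mu_t(a)}-\sqrt{\mu(a)}|\le\sqrt{h_t(a)}$ throughout, except with probability $2KT(d+1)e^{-\ell}$. For unplayed arms this holds because $\ell\ge1$. The confidence bounds are then valid, and their square roots are within $2\sqrt{h_t(a)}$ of $\sqrt{\mu(a)}$. The triangle inequality in $L^2(u_t)$ gives (4).

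Next let $Y_t\in[0,\bar q]$ be adapted, with conditional means $m_t$, and fix $\theta\in[-1,1]$. Since $e^{\theta y}\le1+(\theta+\theta^2)y$ on $[0,1]$, the maximal inequality for nonnegative supermartingales shows that, with probability at least $1-e^{-\ell}$,
$$\theta\sum_{t\le n}Y_t\le(\theta+\theta^2)\sum_{t\le n}m_t+\bar q\ell\qquad\text{for all }n.$$
We set $Y_t=0$ after round $\tau$ and use $n=\tau-1$. Applying this to the $d+1$ outcome coordinates, with $\theta=-\nu_0$, $-\nu$ or $\nu$, gives (c).

For (b), take $Y_t=q_t/\max\{1,N_t(a_t)\}$ and $\theta=-1/2$. Then $\sum Y_t\le\bar qK(2+\ln T)\le\bar qK\ell$, so $\sum m_t\le2\bar qK\ell+4\bar q\ell\le4\bar qK\ell$. Since $q_tw_t=4\ell m_t$, (b) follows. The total failure probability is at most $(2KT(d+1)+d+2)e^{-\ell}\le\delta$. ∎

By the arithmetic–geometric mean inequality, (4) implies that for every $\theta\in(0,1]$,
$$(1-\theta)\overline\mu_t(u_t)-w_t/\theta\le\mu(u_t)\le(1+\theta)\underline\mu_t(u_t)+2w_t/\theta.\tag{5}$$

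### 5.2 Prediction of Task Demands

Before acting in round $t$, the learner receives a forecast $\hat Q_t>0$, which may depend on the history. Define
$$e_t=\frac{|\hat Q_t-Q|}{\min\{\hat Q_t,Q\}},\qquad \mathcal E=\sum q_te_t.$$
In the setting of [1], the learner knows that $Q\ge B$ and can replace $\hat Q_t$ by $\max\{\hat Q_t,B\}$. This does not increase $\varepsilon_t$, and it ensures $\mathcal E\le\frac1B\sum q_t\varepsilon_t$. So $\mathcal E$ is at most the prediction term in (1).

The forecast per-task levels are $\hat g_{t,i}=\alpha_i+B_i/\hat Q_t$. We will use
$$\phi_t:=\frac1{1+e_t}=\min\Big\{\frac Q{\hat Q_t},\frac{\hat Q_t}Q\Big\}\ge1-e_t,\qquad \phi_tg_i\le\hat g_{t,i}\le\frac{g_i}{\phi_t}.\tag{6}$$

### 5.3 Algorithm Description

The inputs are a tolerance $\Gamma\ge\bar q$ and a number $\beta\ge1$. The default is $\beta=1$, and larger values trade regret for violation. Phase $k$ has a price $p_k$ and a free allowance $S_k$:
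$$c_k=1+\ln k,\qquad L_k=20c_k+\frac k{c_k^2},\qquad p_k=\beta L_1\cdots L_k,\qquad S_k=20c_{k+1}L_{k+1}\Gamma.$$
We set $p_0=\beta$. Both $p_k$ and $S_k$ increase with $k$, and $p_1=21\beta$.

In a round $t$ of phase $k$, the pair $(u_t,x_t)$ solves the linear program
$$\begin{aligned}
\max_{u\in\Delta_{\mathcal A},\ x\ge0}\quad&\overline r_t(u)-p_kx\\
\text{s.t.}\quad&\underline z_t^{(i)}(u)\le\hat g_{t,i}&&(i\in\mathcal I_{\rm pack}),\\
&\overline z_t^{(i)}(u)\ge\big(1-S_k/\hat Q_t-x\big)\hat g_{t,i}&&(i\in\mathcal I_{\rm cov}).
\end{aligned}\tag{7}$$
The null arm with $x=1$ is feasible. Also $x_t\le1$, because $x=1$ makes the covering constraints vacuous. The relative estimation width is
$$\xi_t=\sqrt{w_t/\min\{1,\hat g_{t,1},\dots,\hat g_{t,d}\}}.$$

> **Algorithm 1: PEP-UCB**
>
> Set $k=1$ and $X_1=\Xi_1=0$. For $t=1,\dots,T$:
>
> 1. Receive $\hat Q_t$, solve (7), and play $a_t\sim u_t$.
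> 2. Observe $q_t$ and the outcomes. Stop if a packing budget is exceeded.
> 3. Add $q_tx_t$ to $X_k$, and add $q_t\xi_t$ to $\Xi_k$.
> 4. If $X_k\ge(1+1/c_k)\Gamma+\Xi_k$, increase $k$ by one and set $X_k=\Xi_k=0$.

## 6 Main Results

We prove four lemmas and then the regret and violation bounds. Throughout, we work on the event of Lemma 2. Let $\sigma_k=S_k/Q$, and let $D=\sum q_t$ be the demand before the stop. Let $m$ be the phase of round $\tau-1$, with $m=1$ if $\tau=1$. Let $E_k$ be the contribution of phase $k$ to $\mathcal E$. From now on, $X_k$ and $\Xi_k$ denote the final values of the counters.

**Lemma 3 (Optimistic Reward Lower Bound).** For a round $t$ of phase $k$ and any $s\ge-\gamma$,
$$\overline r_t(u_t)-p_kx_t\ge v(s)-e_t-p_k[s+e_t-\sigma_k]_+.$$

*Proof.* Let $\theta=\min\{1,Q/\hat Q_t\}\ge\phi_t$. Let $u$ put weight $\theta$ on an optimizer of (3) at $s$ and the remaining weight on $a_0$. Put $x=[s+e_t-\sigma_k]_+$. We check that $(u,x)$ is feasible in (7).

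For packing constraints, $\underline z_t^{(i)}(u)\le\theta g_i\le\hat g_{t,i}$.

For covering constraints, we have $\theta g_i\ge\phi_t\hat g_{t,i}$. Indeed, if $\hat Q_t\ge Q$ then $\theta=\phi_t$ and $g_i\ge\hat g_{t,i}$. Otherwise $\theta=1$ and (6) applies. Hence $\overline z_t^{(i)}(u)\ge\phi_t[1-s]_+\hat g_{t,i}$. Since $S_k/\hat Q_t\ge\phi_t\sigma_k$ and $1-\phi_t=\phi_te_t$,
$$1-S_k/\hat Q_t-\phi_t(1-s)\le\phi_t(s+e_t-\sigma_k)\le x.$$

So $(u,x)$ is feasible. Finally, $\overline r_t(u)\ge\theta v(s)\ge v(s)-e_t$, and $(u_t,x_t)$ is optimal. ∎

**Lemma 4 (Coverage and Optimistic Reward Upper Bound).** For a round $t$ of phase $k$ and any $i\in\mathcal I_{\rm cov}$,
$$z^{(i)}(u_t)\ge g_i(1-\sigma_k-x_t-e_t-2\xi_t),$$
$$\overline r_t(u_t)\le v(\sigma_k+x_t+2e_t+4\xi_t)+e_t+4\xi_t.$$

*Proof.* By definition, $w_t\le\xi_t^2$ and $w_t\le\xi_t^2\hat g_{t,i}$ for all $i$. Put $y=1-S_k/\hat Q_t-x_t\le1$. For a covering constraint, (4) and (7) give
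$$z^{(i)}(u_t)\ge\hat g_{t,i}\big[\sqrt{[y]_+}-\xi_t\big]_+^2\ge\hat g_{t,i}[y-2\xi_t]_+\ge\phi_tg_i(y-2\xi_t).$$
The first claim follows because $\phi_t\ge1-e_t$ and $\phi_tS_k/\hat Q_t\le\sigma_k$.

For a packing constraint, (4), (6) and (7) give $z^{(i)}(u_t)\le g_i/\theta$, where
$$\theta=\phi_t/(1+\xi_t)^2\ge1-e_t-2\xi_t.$$
Let $u$ put weight $\theta$ on $u_t$ and the rest on $a_0$. Then $u$ satisfies the true packing constraints. For any $b\le1$ we have $\theta[b]_+\ge b-(1-\theta)$. By the first claim, $u$ is therefore feasible in (3) at $s=\sigma_k+x_t+2e_t+4\xi_t$. By (4), its reward is at least
$$r(u_t)-(1-\theta)\ge\overline r_t(u_t)-e_t-4\xi_t.\qquad∎$$

The next lemma is the key step. It shows that a phase with small forecast error can end only if the true value function is steep.

**Lemma 5 (Slope Certificate).** If $k<m$ and $E_k\le\Gamma$, then
$$v'(\sigma_k)\ge p_{k-1}+\frac{p_k}{10c_k}.$$

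*Proof.* Write $\lambda=v'(\sigma_k)$, so that $v(\sigma_k+y)\le v(\sigma_k)+\lambda y$ for $y\ge0$. Combine Lemma 3 at $s=\sigma_k$ with Lemma 4. In every round of phase $k$,
$$p_k(x_t-e_t)\le(1+\lambda)(x_t+2e_t+4\xi_t).$$
Let $Y=X_k-E_k$. Since the phase ended, $Y\ge\Gamma/c_k+\Xi_k>0$. Multiplying by $q_t$ and summing over the phase gives
$$p_kY\le(1+\lambda)(Y+3E_k+4\Xi_k)\le5c_k(1+\lambda)Y.$$
Thus $1+\lambda\ge p_k/(5c_k)$. The claim follows because $1+p_{k-1}\le2p_{k-1}\le p_k/(10c_k)$. ∎

**Lemma 6 (Unserved Demand).** $Q-D\le\mathcal E+8\nu Q$.

*Proof.* We may assume $\tau\le T$ and $\nu<1/8$. Then $\bar q\le H/\nu=\nu B$. Let $i$ be a packing constraint exceeded at $\tau$. By Lemma 2(b) and (5)–(7),
$$\sum q_tz^{(i)}(u_t)\le(1+\nu)g_i(D+\mathcal E)+2\nu B.$$
Round $\tau$ consumes at most $\bar q$, so Lemma 2(c) gives $B_i<(1+\nu)^2g_i(D+\mathcal E)+6\nu B_i$. Hence $(D+\mathcal E)/Q\ge(1-6\nu)/(1+\nu)^2\ge1-8\nu$. ∎

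**Theorem 1 (High-Probability Regret Bound).** With probability at least $1-\delta$, PEP-UCB satisfies
$$\mathrm{Regret}(T)\le16\ell\sqrt{\bar qK\,\mathrm{OPT_{LP}}}+64\ell\,\mathrm{OPT_{LP}}\sqrt{\frac{\bar qK}B}+C\mathcal E$$
in each of the following cases:

(a) with $C=23\beta$, if $\mathcal E\le\Gamma$, for any margin $\gamma\ge0$;

(b) with $C=2+1/\gamma$, if $\gamma>0$, for any value of $\mathcal E$.

*Proof.* The first two terms equal $4\sqrt{H\,\mathrm{OPT_{LP}}}+16\,\mathrm{OPT_{LP}}\sqrt{H/B}$. The regret is at most $\mathrm{OPT_{LP}}\le Q$, so the bound is immediate if $\mathrm{OPT_{LP}}\le H$. It is also immediate if $D<Q/2$, since Lemma 6 then gives $1<2\mathcal E/Q+16\nu$. Assume that neither holds. We claim that
$$\sum q_t\overline r_t(u_t)\ge Dv(0)-(C-1)\mathcal E.\tag{8}$$

**Case 1: part (a) with $m=1$.** Lemma 3 at $s=0$ gives $\overline r_t(u_t)\ge v(0)-(1+21\beta)e_t$. Summing gives (8), since $1+21\beta\le23\beta-1$.

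**Case 2: part (a) with $m\ge2$.** Take $s=\sigma_{m-1}$. For every $k\le m$ we have $p_k[s-\sigma_k]_+\le p_{m-2}s$, because the left side vanishes for $k\ge m-1$. By concavity and Lemma 5,
$$v(s)\ge v(0)+sv'(s)\ge v(0)+sp_{m-2}+\frac{sp_{m-1}}{10c_{m-1}}.$$
So Lemma 3 gives, in each round of phase $k$,
$$\overline r_t(u_t)\ge v(0)+\frac{sp_{m-1}}{10c_{m-1}}-e_t+p_k(x_t-e_t).$$
Multiply by $q_t$, sum, and use $Ds\ge S_{m-1}/2$:
$$\sum q_t\overline r_t(u_t)\ge Dv(0)-\mathcal E+\frac{S_{m-1}p_{m-1}}{20c_{m-1}}+\sum_{k=1}^mp_k(X_k-E_k).$$
For $k<m$ we have $X_k\ge\Gamma\ge E_k$. The term $k=m$ is at least $-p_m\Gamma$. By the definition of $S_{m-1}$, the fraction is at least $p_m\Gamma$. The right side is therefore at least $Dv(0)-\mathcal E$, which gives (8).

**Case 3: part (b).** If $e_t\le\gamma$, then Lemma 3 at $s=-e_t$ and Lemma 1 give $\overline r_t(u_t)\ge v(0)-(1+1/\gamma)e_t$. If $e_t>\gamma$, the same inequality holds because its right side is negative. Summing gives (8).

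It remains to pass to realized rewards. By (8) and Lemma 6,
$$\sum q_t\overline r_t(u_t)\ge\mathrm{OPT_{LP}}-8\nu\,\mathrm{OPT_{LP}}-C\mathcal E.$$
By Lemma 2 and (5), the realized reward is at least $(1-\nu_0)^2\sum q_t\overline r_t(u_t)-2H/\nu_0$. Hence
$$\mathrm{Regret}(T)\le(2\nu_0+8\nu)\mathrm{OPT_{LP}}+2H/\nu_0+C\mathcal E.$$
Substituting $\nu_0$ and $\nu$ completes the proof. ∎

To state the violation bound, let
$$\Phi(\Lambda)=\frac{\ln\Lambda}{\ln\ln\Lambda}\quad\text{for }\Lambda\ge e^e,\qquad \Phi(\Lambda)=e\quad\text{otherwise}.$$

**Theorem 2 (High-Probability Violation Bound).** There is a universal nondecreasing function $\Psi$, with $\Psi=O(\Phi)$ and $\Psi(\Lambda)/\Phi(\Lambda)\to1$ as $\Lambda\to\infty$, for which the following holds. On the event of Theorem 1, for any value of $\mathcal E$ and all $i\in\mathcal I_{\rm cov}$,
$$\frac{V_i(T)}{G_i}\le\Psi(\Lambda)\frac\Gamma Q+O\Big(\frac{\mathcal E}Q+\ell\sqrt{\frac{\bar qK}B}\Big),\qquad\text{where }\ \Lambda=\frac1{\beta(\gamma+\Gamma/Q)}.$$
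The implied constants are absolute.

*Proof.* Since $V_i\le G_i$, we may assume $H\le B$ and $\mathcal E\le Q$. Put $X=\sum_{k\le m}X_k$ and $\Xi=\sum_{k\le m}\Xi_k$. Lemmas 2(c) and 4 give
$$V_i(T)\le2\nu G_i+g_i\big(Q-D+S_m+X+\mathcal E+2\Xi\big).\tag{9}$$
By (6) and $B\le Q$, we have $\xi_t^2\le w_t(1+e_t)Q/B$. Cauchy–Schwarz and Lemma 2(b) then give
$$\Xi\le\sqrt{H(Q+\mathcal E)Q/B}\le\sqrt2\,\nu Q.\tag{10}$$

The phase test fails before the last round of each phase, and $q_tx_t\le\bar q$. Thus $X_k\le(1+1/c_k)\Gamma+\Xi_k+\bar q$ for all $k\le m$, and
$$S_m+X\le F(m)\Gamma+\Xi+m\bar q,\qquad F(m):=\sum_{k=1}^m\Big(1+\frac1{c_k}\Big)+20c_{m+1}L_{m+1}.$$
Since $c_kL_k=20c_k^2+k/c_k$, the function $F$ is increasing, has bounded increments, and satisfies $F(m)/m\to1$.

We now count phases. Let $n=n(\Lambda)$ be the least $k\ge1$ with $L_1\cdots L_{k-1}>\Lambda$, where the empty product is 1. Suppose $k<m$ and $E_k\le\Gamma$. Lemmas 5 and 1, with $\sigma_k\ge\Gamma/Q$, give
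$$\beta L_1\cdots L_{k-1}=p_{k-1}\le v'(\sigma_k)\le\beta\Lambda,$$
so $k<n$. At most $\mathcal E/\Gamma$ phases have $E_k>\Gamma$. Therefore $m\le n+\mathcal E/\Gamma$.

Since $\Lambda\le Q/\Gamma\le T$ and $L_k\ge20$, we have $n\le2+\ln T$. Thus $n\bar q\le H\le\nu Q$. Using $\bar q\le\Gamma$ and (10), we obtain
$$S_m+X\le F(n)\Gamma+O(\mathcal E+\nu Q).$$
Substituting this, (10) and Lemma 6 into (9) proves the bound with $\Psi(\Lambda)=F(n(\Lambda))$.

Finally, $\ln L_k\sim\ln k$, so $\ln(L_1\cdots L_k)\sim k\ln k$. Hence $n(\Lambda)\sim\Phi(\Lambda)$, and so $\Psi(\Lambda)\sim\Phi(\Lambda)$. As $\Psi$ is nondecreasing and $\Phi\ge e$, also $\Psi=O(\Phi)$. ∎

**Remark (comparison with [1]).** Take the setting of [1], with $\beta=1$ and forecasts clipped as in Section 5.2.

- *No information about the errors.* For $T\ge4$, choose $\Gamma=\bar qT^{3/4}/\Phi(T)$. For arbitrary forecasts the violation is $O\big(\bar qT^{3/4}+\frac1Q\sum q_t\varepsilon_t+\ell\sqrt{\bar qKB}\big)$, which recovers the rate in (2). Whenever $\mathcal E\le\Gamma$, the regret satisfies (1) with $MT^{3/4}$ deleted and $\ell$ as the logarithmic factor. Section 7 shows that this range of errors is the largest possible.
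- *Forecasts that improve at the usual statistical rate.* Suppose $e_t\le c/\sqrt t$ for a known constant $c\ge1$, with $\bar q=O(1)$ and $B=\Theta(T)$. Then $\Gamma=2c\bar q\sqrt T$ gives regret and violation $\tilde O(\sqrt{KT})$, in place of $T^{3/4}$.

The two estimation terms in Theorem 1 are necessary up to logarithms, already under packing constraints alone [3], [8].

## 7 Lower Bounds

All instances in this section have deterministic outcomes, demands in $[1,2]$, and a single constraint, which is a covering constraint of level $B=T/2$. The algorithm may be randomized and may know the outcomes of all arms. Adding a packing constraint with zero consumption changes nothing.

The forecasts come from the persistence predictor
$$\hat Q_t=\sum_{s<t}q_s+(T-t+1)q_{t-1},\qquad q_0=1.$$
Suppose the demand is 1 through round $t'$ and takes one constant value afterwards. Then this predictor outputs $T$ through round $t'+1$ and is exact from then on.

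### 7.1 Errors within the Tolerance

**Theorem 3 (Matching Violation Lower Bound).** For every $\zeta>0$ there is a $\Lambda_0$ with the following property. Let $\Gamma\ge1$, $\beta\ge1$, $\gamma\ge0$ and $T$ satisfy
$$\Lambda:=\frac1{\beta(\gamma+\Gamma/T)}\ge\Lambda_0.$$
Then there is a family of instances on a common set of at most $\Phi(\Lambda)+1$ arms, each with margin at least $\gamma$ and $\mathcal E\le\Gamma$. Any algorithm with expected regret at most $\beta\Gamma$ on all of them has, on one of them,
$$\mathbb E\,\frac{V_1(T)}B\ge(1-\zeta)\,\Phi(\Lambda)\,\frac\Gamma T.$$

*Proof.* We take $\Lambda$ large throughout. Let $\kappa=\ln\Lambda$ and $J=\lfloor\Phi(\Lambda)\rfloor-2$. Then $J/\kappa\to0$. Also $\kappa^{J+2}\le\Lambda$, so
$$\beta\kappa^{J+1}(\gamma+\Gamma/T)\le1/\kappa.\tag{11}$$

**Arms.** Define breakpoints $y_j=1/(\beta\kappa^{j+1})$ for $1\le j\le J$, and $y_{J+1}=0$. Define slopes $\lambda_j=\beta\kappa^j$ for $1\le j\le J+1$, and $\lambda_0=0$.

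Let $f$ be continuous and piecewise linear on $[-\gamma,1]$, with $f(0)=1/2$. Its slope is $\lambda_{J+1}$ on $[-\gamma,0]$, $\lambda_j$ on $[y_{j+1},y_j]$ for $1\le j\le J$, and $\lambda_0$ on $[y_1,1]$. Then $f$ is concave. It takes values in $[0,1]$, since $f(-\gamma)\ge1/2-1/\kappa$ by (11) and $f(1)\le1/2+J/\kappa$.

For each label $y\in\{-\gamma,0,y_J,\dots,y_1\}$ there is an arm with reward $f(y)$ and coverage $(1-y)/2$. The null arm has label 1 and reward $0\le f(1)$. Let $Y_t$ be the label played in round $t$.

**Demands.** Instance $J+1$ has $q_t\equiv1$ and exact forecasts. Set $t_0=0$ and $t_{J+1}=T$. For $1\le j\le J$, set
$$t_j=\lfloor\Gamma(1-y_j)/y_j\rfloor-2.$$
By (11), $t_j\le T/2$. Also $t_jy_j\ge\Gamma(1-4y_j)$, $y_j\le\kappa^{-2}$ and $t_{j-1}y_j\le\Gamma/\kappa$. Hence
$$(t_j-t_{j-1})y_j\ge(1-2/\kappa)\Gamma\qquad(1\le j\le J),\tag{12}$$
and in particular the $t_j$ increase.

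Instance $j\le J$ has demand 1 through round $t_j$. Afterwards it has the constant demand that makes the total $Q_j=T/(1-y_j)$. That constant lies in $[1,2]$, and
$$\mathcal E\le(t_j+2)\frac{y_j}{1-y_j}\le\Gamma.$$
In every instance, the arm labelled $-\gamma$ shows that the margin is at least $\gamma$.

**Each scale forces a shortfall.** Let $U$ be twice the largest expected violation over the family, and fix $1\le j\le J+1$. In instance $j$, always playing the arm labelled $y_j$ meets the covering level exactly. Consequently,
$$\mathbb E_j\sum q_t\big(f(y_j)-f(Y_t)\big)\le\beta\Gamma,\qquad \mathbb E_j\sum q_t(Y_t-y_j)\le U.$$
By concavity, for all $y\in[-\gamma,1]$,
$$(\lambda_j-\lambda_{j-1})[y_j-y]_+\le f(y_j)-f(y)+\lambda_{j-1}(y-y_j).$$
The first $t_j$ actions have the same law in instances $j$ and $J+1$, and $q_t=1$ in those rounds. Therefore
$$\mathbb E_{J+1}\sum_{t\le t_j}[y_j-Y_t]_+\le\frac{\beta\Gamma+\lambda_{j-1}U}{\lambda_j-\lambda_{j-1}}\le\frac{\Gamma+U}{\kappa-1}.\tag{13}$$

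**The shortfalls add up.** In instance $J+1$, use $Y_t\ge y_j-[y_j-Y_t]_+$ for $t_{j-1}<t\le t_j$. By (12) and (13),
$$U\ge\mathbb E_{J+1}\sum_{t\le T}Y_t\ge J\Big(1-\frac2\kappa\Big)\Gamma-\frac{J+1}{\kappa-1}(\Gamma+U).$$
Since $J/\kappa\to0$ and $J\sim\Phi(\Lambda)$, this gives $U\ge(1-o(1))\Phi(\Lambda)\Gamma$, where the $o(1)$ depends only on $\Lambda$. The largest value of $\mathbb EV_1/B$ is $U/T$, which proves the theorem. ∎

**Remark (exact minimax violation).** Fix $d$. Consider the instances with $q_t\in[1,2]$, all levels fixed at $T/2$, margin at least $\gamma$, and $\mathcal E\le\Gamma$. Suppose $K\ge\Phi(\Lambda)+1$, $\Gamma\ge\sqrt{KT}\ln(KT)$ and $\Lambda\to\infty$. Require expected regret at most $C_0\beta\Gamma$, for a large enough constant $C_0$. Then the least achievable worst-case expected violation is
$$(1+o(1))\,\frac{B\Gamma}T\cdot\frac{\ln\Lambda}{\ln\ln\Lambda}.$$
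The upper bound follows from Theorems 1 and 2 with $\delta=1/T$. The lower bound is Theorem 3 with $C_0\beta$ in place of $\beta$, padded with copies of the null arm. Constant factors in $\Lambda$ change $\Phi(\Lambda)$ only by a factor $1+o(1)$.

### 7.2 Errors beyond the Tolerance

**Theorem 4 (A Tolerance or a Margin Is Necessary).** Let $2\le n\le T/8$ be an integer and let $0\le\gamma\le2/9$. There are two instances on the same three arms, both with margin at least $\gamma$. Instance I has exact forecasts, and instance II has $\mathcal E\le n$. Any algorithm with $\mathbb EV_1(T)\le n/9$ on instance I has, on instance II,
$$\mathbb E\,\mathrm{Regret}(T)\ge\tfrac16\min\{T,\ n/\gamma\},$$
where $n/0=\infty$.

*Proof.* Let $y=n/(T+n)\le1/9$. Arm 1 has reward 1 and coverage $(1-y)/2$. Arm 2 has reward 0 and coverage $(1+\gamma)/2$. The third arm is null.

Instance I has $q_t\equiv1$. Instance II differs only in that $q_t=2$ in the last $n$ rounds, so it has $\mathcal E=(T-n+2)n/T\le n$.

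Let $N$ be the expected number of the first $T-n$ rounds in which arm 1 is not played. It is the same in both instances. In instance II, always playing arm 1 is feasible, so the expected regret is at least $N$. In instance I,
$$\frac{2n}9\ge2\,\mathbb EV_1(T)\ge yT-(N+n)(y+\gamma).$$
Since $yT\ge8n/9$ and $y+\gamma\le1/3$, we get $N(y+\gamma)\ge n/3$. The claim follows from $y\le n/T$. ∎

**Remark (consequences).** Theorem 4 shows that the factor $1/\gamma$ in Theorem 1(b) is optimal, and that the hypothesis $\mathcal E\le\Gamma$ in Theorem 1(a) cannot be dropped.

It also shows that no algorithm satisfies both (1) and (2) on all instances. Take $\gamma=0$, $n=\lceil T^{4/5}\rceil$ and $\delta=T^{-2}$. The failure probabilities stated in [1] are then $O(1/T)$. Bound (2) gives expected violation $O(T^{3/4})\le n/9$ on instance I for large $T$. Bound (1) gives expected regret $O(T^{4/5})$ on instance II, contradicting the lower bound $T/6$. The discrepancy appears to arise after Lemma 4 of [1]. There the forecast error is multiplied by a dual norm that may be as large as $T^{1/4}$, and this factor is absent from (1).

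Finally, suppose an algorithm satisfies (1) and (2) on all instances with $\mathcal E\le\Gamma$, for some $1\le\Gamma\le T^{3/4}$. On the family of Theorem 3, its expected regret and violation are $O(T^{3/4})$. Apply that theorem with $\gamma=0$ and $\beta\Gamma=\Theta(T^{3/4})$, so that $\Lambda=\Theta(T^{1/4})$. It forces $\Gamma=O(T^{3/4}/\Phi(T))$. Up to a constant factor, this is the range on which PEP-UCB keeps the violation rate of (2) and removes the $T^{3/4}$ term from (1).

## 8 Conclusion

We studied bandits with hard packing constraints, soft covering constraints and forecasts of total demand. Within a chosen error tolerance, PEP-UCB has square-root regret plus a term linear in the actual forecast error, with no Slater condition. Its violation carries a factor $(1+o(1))\ln\Lambda/\ln\ln\Lambda$ on the tolerance, and no algorithm with comparable regret does better. Beyond the tolerance, a Slater margin is necessary.

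The leading constant is asymptotic, and we have not optimized the lower-order terms or evaluated the algorithm empirically. Theorem 3 uses about $\Phi(\Lambda)$ arms, so the exact factor for a fixed small pool of models is not determined here.
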